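# On the Parallel Complexity of Multilevel Monte Carlo without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The delayed multilevel Monte Carlo (MLMC) method of Ishikawa (2023) shortens the parallel running time of stochastic gradient descent by refreshing the expensive levels rarely. Its guarantee needs the smoothness constants of the levels to decay. We determine what is achievable without this assumption. If level $\ell$ has gradients of size $G_\ell$ and takes parallel time $C_\ell$, the answer is governed by $\Lambda=\sum_\ell G_\ell\sqrt{C_\ell}$. For a non-convex objective with initial gap $\Delta$, finding a $(\delta,\varepsilon)$-stationary point takes parallel time $\Theta(\Delta\Lambda^2/(\delta\varepsilon^3))$. For a convex objective on a ball of radius $R$, the minimax error at time $T$ is $(1+o(1))R\Lambda/\sqrt T$. The lower bounds hold in high dimension for all randomized algorithms, with exact gradients and any number of processors. A single processor already attains them in expected time. We also give a deterministic delayed method that attains these bounds and has optimal regret when the objective changes at every step.

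## 1 Introduction

This paper asks how fast a multilevel objective can be optimized on a massively parallel computer. MLMC [2] writes an expensive simulation as a sum of corrections that become smaller and slower as the level grows. It saves work, but every gradient still has to wait for the slowest level.

Ishikawa [1] removed most of this waiting by reusing old gradients. If level $\ell$ takes time $2^{c\ell}$ and has a $2^{-d\ell}L$-Lipschitz gradient, the delayed MLMC method spends average parallel time $O(\sum_\ell 2^{(c-d)\ell})$ per iteration. That paper points out that the smoothness assumption cannot always be verified, and its experiment uses smooth activations to secure it. Can the result be extended to a guarantee that involves no smoothness constant, and at what cost?

We answer this with matching upper and lower bounds. The optimal parallel time is proportional to
$$\Lambda^2=\Big(\sum_\ell G_\ell\sqrt{C_\ell}\Big)^2,$$
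which has the form of the classical formula for the *total work* of MLMC. Since the levels can run side by side, one might expect the hardest level to decide the time, giving $\max_\ell G_\ell^2C_\ell$. We show that this is false. In the convex case, running the levels concurrently does not even improve the leading constant.

Our hard instances build all levels on one hidden sequence of directions. A level that answers after time $C_\ell$ can spread its gradient over $C_\ell$ hidden directions without disclosing any of them early. This gains a factor $\sqrt{C_\ell}$, and the gains of different levels add because they point the same way.

We close the introduction by comparing with earlier work.

- **Total cost.** Randomized MLMC is due to Rhee and Glynn [3]. The total cost of multilevel gradient methods is studied in [4, 5, 6]. For a fixed objective, upper bounds in expected time follow from [3] and [12], so our contribution there is the lower bounds.
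- **Parallel lower bounds.** These go back to Nemirovski [7]. See [8, 9] for the convex case and [10] for the weakly convex case. They concern one type of oracle. Applied to a hierarchy, the bound of [8] for delayed oracles yields only $\max_\ell G_\ell^2C_\ell$.
- **Non-smooth stationarity.** The rate $\delta^{-1}\varepsilon^{-3}$ and a matching lower bound for one noisy sequential oracle are in [12]. We claim no priority for a single level. What we determine is the dependence on the hierarchy.
- **Delayed feedback.** One fixed delay is classical [14]. The analyses we know for partially delayed or evolving feedback [15, 16] charge for the total size of the missing feedback. For feedback that converges at the Monte Carlo rate, this gives regret of order $N^{3/4}$ over $N$ rounds. We show that the minimax regret on the unit ball is $(1+o(1))\sqrt N\log N$.

## 2 Background on Multilevel Gradient Oracles

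Let $F_0,\dots,F_{\ell_{\max}}$ be continuously differentiable approximations of increasing accuracy on $\mathbb R^m$. Put $f_0=F_0$ and $f_\ell=F_\ell-F_{\ell-1}$. We minimize
$$F=F_{\ell_{\max}}=\sum_{\ell=0}^{\ell_{\max}}f_\ell .$$
No modulus of continuity is assumed for the gradients.

**Assumption 1 (Parallel Complexity of the Gradient).** A query to level $\ell$ submitted at time $t\in\{0,1,\dots\}$ is answered at time $t+C_\ell$, where $C_\ell\ge1$ is an integer. We write $C_{\max}=\max_\ell C_\ell$.

**Assumption 2 (Size of the Gradient).** A query to level $\ell$ at $x$ uses a fresh sample and returns $g_\ell$ with $\mathbb E g_\ell=\nabla f_\ell(x)$ and $\mathbb E\|g_\ell\|^2\le G_\ell^2$, where $G_\ell>0$.

Assumption 2 is the second-moment form of the variance assumption of [1], and it is the form measured in the experiment there. Large batches reduce $G_\ell$ towards the Lipschitz constant of $f_\ell$. Our lower bounds use the *exact oracle*, which returns $f_\ell(x)$ and $\nabla f_\ell(x)$, so larger batches cannot evade them.

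An *algorithm* submits at most $P$ queries at each time, to any levels and at any feasible points. It outputs a feasible point $\hat x$ at time $T$. Its choices are arbitrary measurable functions of a random seed and of the answers received so far. Throughout, $P\ge\ell_{\max}+1$ is any finite number, and minimax quantities are taken in the worst dimension $m$.

Without smoothness, a point with a small gradient cannot be found in bounded time. Following [11], we use the Goldstein measure
$$\|\nabla F(x)\|_\delta=\operatorname{dist}\big(0,\ \operatorname{conv}\{\nabla F(y):\|y-x\|\le\delta\}\big),$$
and call $x$ $(\delta,\varepsilon)$-stationary if it is at most $\varepsilon$.

Finally, put $S=\sum_\ell G_\ell/\sqrt{C_\ell}$ and $p_\ell=G_\ell/(S\sqrt{C_\ell})$. Then
$$\sum_\ell p_\ell=1,\qquad \sum_\ell p_\ell C_\ell=\frac{\Lambda}{S},\qquad \sum_\ell \frac{G_\ell^2}{p_\ell}=S\Lambda. \tag{1}$$
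The randomized MLMC estimator of [3] draws one level with probability $p_\ell$ and returns $g_\ell/p_\ell$. It is unbiased, and its mean running time multiplied by its second moment is at most $\Lambda^2$.

## 3 Delayed Multilevel Monte Carlo without Smoothness

Reusing old gradients can fail under Assumptions 1 and 2, whatever the step size $\alpha$. Suppose the method of [1] refreshes some level $\ell\ge1$ with an even period, as it does for $d=1$. Let $G=\min\{G_\ell,G_0/2\}$ and $F(x)=Gx$. Let $f_\ell$ be concave, with slope $G$ on $(-\infty,-\alpha G]$ and slope $-G$ on $[0,\infty)$. Put $f_0=F-f_\ell$ and let the other levels vanish. Then every $F_k$ is convex.

At $x=0$ the estimate is $2G-G=G$, so the method moves to $-\alpha G$. There the estimate is $0-G$, so it moves back. Every refresh of level $\ell$ happens at $0$, and the method cycles forever on a linear objective.

The remedy is to apply each late gradient to the point at which it was computed, and to average the results. Let $\Pi$ be the projection onto the centered ball of radius $R$.

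> **Algorithm 1 (Delayed MLMC with iterate averaging).** Set $y_{\ell,t}=0$ for $t<0$ and $\alpha=R/(S\sqrt N)$. For $t=0,\dots,N-1$:
>
> 1. Set $x_t=\Pi\big(\sum_\ell p_\ell\, y_{\ell,\,t-C_\ell}\big)$ and submit $x_t$ to every level.
> 2. When the answer $g_{\ell,t}$ arrives, at time $t+C_\ell$, set $y_{\ell,t}=x_t-\alpha Z_{\ell,t}$, where $Z_{\ell,t}=g_{\ell,t}/p_\ell$.

Averaging stale iterates is a known device in distributed optimization [17], and with one level Algorithm 1 is the interleaving scheme of [14]. Here it replaces the random choice of a level by an average over all choices. This takes more work than randomized MLMC, but the method never waits and does not need the objective to stay fixed.

## 4 Theoretical Guarantee

We now state the results, which are proved in the appendix. The first is the counterpart of Theorem 1 of [1] with the smoothness assumption removed.

**Theorem 1 (Optimal Parallel Complexity for Non-Convex Functions).** *Consider instances on $\mathbb R^m$ satisfying Assumptions 1 and 2 and $F(0)-\inf F\le\Delta$. Let*
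$$\varepsilon\le\frac1{10240}\min\Big\{\frac\Delta\delta,\ \frac{\delta G_0^2}{\Delta},\ \frac{\Lambda}{\sqrt{C_{\max}}}\Big\}. \tag{2}$$
*The least time $T^*$ at which an algorithm can guarantee $\mathbb E\|\nabla F(\hat x)\|_\delta\le\varepsilon$ satisfies*
$$c_1\frac{\Delta\Lambda^2}{\delta\varepsilon^3}\le T^*\le 51\,\frac{\Delta\Lambda^2}{\delta\varepsilon^3},$$
*where $c_1>0$ is universal. The lower bound holds for the exact oracle, even if $\sup_x|f_\ell(x)|$ is required to be below any prescribed positive number for every $\ell\ge1$.*

By the last clause, fast convergence of the objective values is no substitute for smoothness. For convex objectives we also obtain the constant.

**Theorem 2 (Optimal Parallel Complexity for Convex Functions).** *Under Assumptions 1 and 2, let $F$ be convex and let the feasible set be the centered ball of radius $R$. The minimax value $\mathcal E_T$ of $\mathbb EF(\hat x)-\min F$ at time $T$ satisfies*
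$$\frac{R\Lambda}{\sqrt{T+C_{\max}}}\le\mathcal E_T\le\frac{R\Lambda}{\sqrt{T+1}} .$$
*The lower bound holds for the exact oracle with every $f_\ell$ convex.*

To compare with one processor, regard the randomized MLMC estimator as a single level with $G^2=S\Lambda$, and apply the two upper bounds to it step by step. By (1), a step takes expected time $\Lambda/S$. One processor therefore solves the problem of Theorem 1 in expected time $O(\Delta\Lambda^2/(\delta\varepsilon^3))$, and reaches convex error $R\Lambda/\sqrt T$ in expected time $T$. In the worst case, further processors help only by averaging out noise.

The last result concerns changing objectives. At times $t=0,\dots,N-1$, a learner picks $\|x_t\|\le R$ and incurs the loss $\langle g_t,x_t\rangle$. Let $\mathcal R_N$ be the minimax expectation of the regret
$$\max_{\|u\|\le R}\sum_{t<N}\langle g_t,x_t-u\rangle .$$

**Theorem 3 (Optimal Regret with Progressively Refined Gradients).**

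*(a) Suppose $g_t=\sum_\ell g_{\ell,t}$, where $\|g_{\ell,t}\|\le G_\ell$ and $g_{\ell,t}$ is revealed at time $t+C_\ell$. Then*
$$\frac{R\Lambda N}{\sqrt{N+C_{\max}-1}}\le\mathcal R_N\le R\Lambda\sqrt N .$$

*(b) Suppose instead that an approximation $g_t^{(s)}$ is revealed at each time $t+s$, where $g_t^{(0)}=0$ and $\|g_t^{(s)}-g_t\|\le E_s$ for given $E_s>0$. Let $\varphi_0,\dots,\varphi_N$ be the greatest convex minorant of $E_0^2,\dots,E_{N-1}^2,0$. Put $\beta_s=\sqrt{\varphi_s-\varphi_{s+1}}$ and $\Lambda_k=\sum_{s<k}\beta_s$. Then*
$$R\max\Big\{\Lambda_N\sqrt{N/2},\ \Big(\sum_{k=1}^N\Lambda_k^2\Big)^{1/2}\Big\}\le\mathcal R_N\le R\Lambda_N\sqrt N .$$

Thus the regret is determined within a factor $\sqrt2$ for every error profile and every horizon. Table 1 summarizes Theorems 1 and 2.

| | General | $b>c$ | $b=c$ | $b<c$ |
|---|---|---|---|---|
| Waiting for all levels | $(\sum_\ell G_\ell)^2C_{\max}$ | $2^{c\ell_{\max}}$ | $2^{c\ell_{\max}}$ | $2^{c\ell_{\max}}$ |
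| Lower bound from one level | $\max_\ell G_\ell^2C_\ell$ | $1$ | $1$ | $2^{(c-b)\ell_{\max}}$ |
| Optimal (this paper) | $(\sum_\ell G_\ell\sqrt{C_\ell})^2$ | $1$ | $\ell_{\max}^2$ | $2^{(c-b)\ell_{\max}}$ |

*Table 1: The factor multiplying $\Delta/(\delta\varepsilon^3)$ or $R^2/\varepsilon^2$ in the parallel time. The last three columns give its order for $G_\ell^2=2^{-b\ell}$ and $C_\ell=\lceil2^{c\ell}\rceil$, with $b,c>0$.*

## 5 Examples

**Geometric hierarchies.** Without smoothness, the factor $\sum_\ell2^{(c-d)\ell}$ of [1] is replaced by $(\sum_\ell2^{(c-b)\ell/2})^2$. It stays bounded as levels are added exactly when $b>c$. This includes the values $b=1.8$ and $c=1$ used in [1]. Charging for all missing feedback would instead give $(\sum_\ell G_\ell)(\sum_\ell G_\ell C_\ell)$, which is bounded only when $b>2c$.

**Feedback at the Monte Carlo rate.** Let $E_s=(s+1)^{-1/2}$ in Theorem 3(b). The minorant equals $1/(s+1)$ up to $s=\lfloor(N-1)/2\rfloor$ and is linear afterwards. So $\beta_s=((s+1)(s+2))^{-1/2}$ on the first part and $\beta_s=O(1/N)$ on the second. Hence $\Lambda_k=\log k+O(1)$ for $1\le k\le N$, and
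$$\mathcal R_N=R\sqrt N\,\big(\log N+O(1)\big).$$

## 6 Conclusions

Without smoothness, the parallel complexity of multilevel optimization obeys the formula that governs the work of MLMC. Reusing old gradients can fail in this setting, while averaging old iterates is optimal. Theorems 1 and 2 are worst-case statements about oracles in high dimension. They leave room for faster methods in low dimension and for methods that exploit the inner structure of a simulator.

## Appendix A: Analysis of the Regret

We first bound the regret of Algorithm 1 for general weights and update vectors.

**Lemma 4 (Regret of Iterate Averaging).** *Run Algorithm 1 with any $\alpha>0$, any probability weights $p_\ell$, and any vectors $Z_{\ell,t}$. Put $g_t=\sum_\ell p_\ell Z_{\ell,t}$. Then, for all $\|u\|\le R$,*
$$\sum_{t<N}\langle g_t,x_t-u\rangle\le\frac{R^2}{2\alpha}\sum_\ell p_\ell C_\ell+\frac\alpha2\sum_{t<N}\sum_\ell p_\ell\|Z_{\ell,t}\|^2 .$$

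*Proof.* Projection and Jensen's inequality give $\|x_t-u\|^2\le\sum_\ell p_\ell\|y_{\ell,t-C_\ell}-u\|^2$. Sum over $t$. For level $\ell$, at most $C_\ell$ terms have a negative time index, and each of these is at most $R^2$. Hence
$$\sum_{t=0}^{N-1}\|x_t-u\|^2\le R^2\sum_\ell p_\ell C_\ell+\sum_{t=0}^{N-1}\sum_\ell p_\ell\|y_{\ell,t}-u\|^2 .$$
The last inner sum equals $\|x_t-u\|^2-2\alpha\langle g_t,x_t-u\rangle+\alpha^2\sum_\ell p_\ell\|Z_{\ell,t}\|^2$. Cancel the squared distances and rearrange. ∎

With the parameters of Algorithm 1, equation (1) and Assumption 2 give
$$\mathbb E\Big[\sum_{t<N}\langle g_t,x_t\rangle+R\Big\|\sum_{t<N}g_t\Big\|\Big]\le R\Lambda\sqrt N. \tag{3}$$

**Proof of Theorem 3.** *Upper bounds.* Part (a) is (3). For (b) we use the coupled-sum estimator of [3], with a truncation law obtained from a convex minorant as in [19]. Feedback of age $N$ never arrives during the game, so we may set $g_t^{(N)}=g_t$. Convexity of $\varphi$ and positivity of the $E_s$ give $\beta_0\ge\dots\ge\beta_{N-1}>0$.

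Put $q_r=\beta_r/\beta_0$ for $r<N$, and $q_N=0$. For $s=1,\dots,N$, use a level with delay $s$, weight $p_s=q_{s-1}-q_s$, and
$$Z_{s,t}=\sum_{r<s}\frac{g_t^{(r+1)}-g_t^{(r)}}{q_r}.$$
Since $\sum_{s>r}p_s=q_r$, we have $\sum_sp_sZ_{s,t}=g_t$ and $\sum_ssp_s=\Lambda_N/\beta_0$. Write $D_r=\|g_t-g_t^{(r)}\|^2$ and $1/q_{-1}=0$. Expanding the square and summing by parts,
$$\sum_sp_s\|Z_{s,t}\|^2=\sum_{r<N}\frac{D_r-D_{r+1}}{q_r}=\sum_{r<N}D_r\Big(\frac1{q_r}-\frac1{q_{r-1}}\Big).$$
The coefficients on the right are non-negative. They vanish unless $r=0$ or $\varphi$ has a kink at $r$, and in those cases $D_r\le E_r^2=\varphi_r$. The sum is therefore at most $\sum_r\beta_r^2/q_r=\beta_0\Lambda_N$. Lemma 4 with $\alpha=R/(\beta_0\sqrt N)$ gives the claim.

*Lower bounds.* We use moving averages of future signs. Sums like $\Lambda$ play a similar role in martingale approximation [20]. Let $\sigma_i$ be independent uniform signs and $e_i$ orthonormal vectors. In cases (a) and (b), respectively, take
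$$g_{\ell,t}=\frac{G_\ell}{\sqrt{C_\ell}}\sum_{r<C_\ell}\sigma_{t+r}e_{t+r},\qquad\qquad g_t^{(s)}=\sum_{r<s}\beta_r\sigma_{t+r}e_{t+r},\quad g_t=g_t^{(N)} .$$
These are admissible, since $\|g_{\ell,t}\|=G_\ell$ and $\|g_t-g_t^{(s)}\|^2=\varphi_s$.

Everything revealed by time $t$ depends only on the signs $\sigma_i$ with $i<t$. Thus $\mathbb E\langle g_t,x_t\rangle=0$, and the expected regret is $R\,\mathbb E\|\sum_tg_t\|$. In (a), this sum has $\ell_1$-norm $N\Lambda$ on $N+C_{\max}-1$ coordinates. In (b), it has $\ell_1$-norm $N\Lambda_N$ on $2N-1$ coordinates, and its first $N$ coordinates have magnitudes $\Lambda_1,\dots,\Lambda_N$. The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B: Analysis of the Parallel Complexity

### B.1 Hiding a Common Sequence of Directions

Give each coordinate of $\mathbb R^n$ a positive real *rank*. Let $[z]_t$ be $z$ with all coordinates of rank greater than $t$ set to zero, and put
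$$O_t(\theta)=\{z:\ |z_i|<\theta\text{ for every coordinate of rank greater than }t\}.$$
We call functions $(h_\ell)$ a *$\theta$-chain* if $h_\ell(z)=h_\ell([z]_{t+C_\ell})$ for all $\ell$, all integers $t\ge0$, and all $z\in O_t(\theta)$.

We write $\tilde h(z)=\mathbb E\,h(z+\xi)$, where $\xi$ has a smooth density supported in $[-\theta,\theta]^n$. This smoothing preserves convexity and Lipschitz constants. It turns a Lipschitz $2\theta$-chain into a smooth $\theta$-chain. Indeed, for $z\in O_t(\theta)$, the points $z+\xi$ and $[z]_{t+C_\ell}+\xi$ lie in $O_t(2\theta)$ and have the same truncation.

The next lemma adapts the usual random rotation argument [8, 13] to several delays.

**Lemma 5 (One Rank per Unit Time).** *Let $(h_\ell)$ be a smooth $\theta$-chain, and let $U$ be a uniformly random $m\times n$ matrix with orthonormal columns. Let $\rho$ be a fixed map with $\|\rho(x)\|\le B$ for all feasible $x$. Suppose the answer of level $\ell$ at $x$ is a fixed function of $x$, $h_\ell(z)$ and $U\nabla h_\ell(z)$, where $z=U^\top\rho(x)$. Then the output of any algorithm at time $T$ satisfies*
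$$\Pr\big(U^\top\rho(\hat x)\notin O_T(\theta)\big)\le2n(PT+1)\exp\Big(-\frac{(m-n)\theta^2}{2B^2}\Big).$$

*Proof.* Fix the seed. Consider a surrogate run in which a level-$\ell$ query submitted at time $t$ is answered using $z\mapsto h_\ell([z]_{t+C_\ell})$ in place of $h_\ell$. By induction, every point chosen at time $t$ in this run depends only on the columns of $U$ of rank at most $t$.

Given these columns, each other column $u$ is uniform on the unit sphere of a subspace of dimension at least $m-n$. The spherical cap bound gives $\Pr(|\langle u,\rho(x)\rangle|\ge\theta)\le2e^{-(m-n)\theta^2/(2B^2)}$. Take a union bound over the columns and the at most $PT+1$ chosen points.

Outside the resulting event, every point chosen at time $t$ has $z\in O_t(\theta)$. On this open set the surrogate and true functions agree, and so do their gradients. By induction, the two runs coincide. ∎

### B.2 The Convex Case

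**Proof of Theorem 2.** For the upper bound, run Algorithm 1 with $N=T+1$ and output the average of $x_0,\dots,x_T$. Convexity gives $\mathbb E[F(x_t)-F(x^*)]\le\mathbb E\langle g_t,x_t-x^*\rangle$. Now apply (3) and Jensen's inequality.

For the lower bound we use a windowed version of Nemirovski's function [7]. Let $n=T+C_{\max}$, give coordinate $i$ rank $i$, and define
$$h_\ell(z)=G_\ell\sqrt{C_\ell}\,\max_{1\le j\le T+1}\Big(\frac{z_j+\dots+z_{j+C_\ell-1}}{C_\ell}-4\theta j\Big).$$
This function is convex and $G_\ell$-Lipschitz. On $O_t(2\theta)$, every window with $j\ge t+1$ has average in $(-2\theta,2\theta)$, so window $t+1$ beats all later ones. The maximum thus involves only coordinates up to $t+C_\ell$. Hence $(h_\ell)$ is a $2\theta$-chain.

Put $f_\ell(x)=\tilde h_\ell(U^\top x)$. At the feasible point $x=-RU\mathbf 1/\sqrt n$, we have $F(x)\le-R\Lambda/\sqrt n$. If $U^\top\hat x\in O_T(\theta)$, window $T+1$ shows that $F(\hat x)\ge-\Lambda\theta(4T+6)$. By Lemma 5 with $\rho(x)=x$, this event has probability tending to one as $m\to\infty$, uniformly over algorithms. The error is non-negative otherwise. Average over $U$, let $m\to\infty$, and then let $\theta\to0$. ∎

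### B.3 The Non-Convex Case

To chain many hard blocks together, we need a function that hides directions as the maximum above does, but stays uniformly close to a linear function. We build it from the play operator of hysteresis theory [18]. For $v\in\mathbb R^W$, let $\operatorname{av}(v)$ be the average of its entries. Scalar functions act entrywise.

**Lemma 6 (A Masked Average).** *Let $w$ divide $W$, let $\gamma>0$, and put $\theta=\gamma/(4W)$. There is a $w^{-1/2}$-Lipschitz function $M:\mathbb R^W\to\mathbb R$ such that:*

1. *$|M(v)-\operatorname{av}(v)|\le\gamma$ everywhere, and $|\langle\nabla M(v),v\rangle-\operatorname{av}(v)|\le2\gamma$ almost everywhere.*
2. *$M(v+s\mathbf 1)=M(v)+s$ for all $s\in\mathbb R$.*
3. *For each integer $k\ge0$, on the set where $|v_i|<2\theta$ for all $i>k$, the function $M$ depends only on the entries with $i\le k+2w$.*

*Proof.* Split $v$ into consecutive windows of length $w$, with averages $u_1,\dots,u_{W/w}$. Let $I_r=[u_r-4\theta r,\,u_r+4\theta r]$. Put $\mu_1=u_1$, and let $\mu_r$ be the point of $I_r$ nearest to $\mu_{r-1}$. Define $M(v)$ as the average of the $\mu_r$.

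For $r\ge2$, the number $\mu_r$ is the median of $\mu_{r-1}$ and the endpoints of $I_r$. By induction, $\mu_r$ is $1$-Lipschitz in $\|u\|_\infty$, and hence $w^{-1/2}$-Lipschitz in $v$. It also commutes with adding a constant to $v$, which gives property 2.

We have $|\mu_r-u_r|\le4\theta r\le\gamma$. Near almost every $v$, the function $\mu_r$ equals some $u_{r'}$ plus a constant of size at most $\gamma$. Then $\langle\nabla\mu_r,v\rangle=u_{r'}$, which is within $2\gamma$ of $u_r$. Averaging gives property 1.

For property 3, let $r$ be the first window lying entirely beyond position $k$. If there is none, the claim is trivial. Otherwise this window ends by position $k+2w$. For $r'>r$ we have $|u_{r'}-u_r|<4\theta$, so $I_r\subset I_{r'}$ and $\mu_{r'}=\mu_r$. ∎

We now define the unscaled instance. Fix an integer $J\ge1$ and a power of two $W\ge4C_{\max}$. Fix $0<\gamma\le1/(1280\sqrt J)$ and put $\theta=\gamma/(4W)$. Write $z=(z^1,\dots,z^J)$ with $z^j\in\mathbb R^W$. Entry $i$ of block $j$ has rank
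$$\tfrac12\big(i+(j-1)W/4\big).$$
Let $\operatorname{cl}_I$ denote projection onto an interval $I$. Put $\zeta=\operatorname{cl}_{[-\gamma,\gamma]}$ and $\Gamma(s)=\operatorname{cl}_{[0,1]}(4s-1)$.

The *progress* of block $j$ is $a_j(z)=\operatorname{av}\big(\operatorname{cl}_{[0,1]}(2z^j-1)\big)$, with $a_0=1$. The *gate* $\chi(z)\in[0,1]^J$ is the projection onto the Euclidean unit ball of the vector
$$\big(\Gamma(a_{j-1})\,\Gamma(1-a_j)\big)_{j=1}^J .$$
The map $z\mapsto a$ is $2/\sqrt W$-Lipschitz and $\Gamma$ is $4$-Lipschitz. Hence $\chi$ is $16/\sqrt W$-Lipschitz.

Let $M_\ell$ be the function of Lemma 6 whose window length $w_\ell$ is the largest power of two not exceeding $C_\ell$. Define
$$\psi_\ell(v)=\operatorname{av}\big(\zeta(v)-v\big)+M_\ell(v),\qquad V(z)=\sum_{j=1}^J\operatorname{av}\big(\min\{z^j,1\}-\zeta(z^j)\big),$$
$$Q_\ell(z)=\sum_{j=1}^J\chi_j(z)\,\psi_\ell(z^j),\qquad h_\ell=-\mathbb 1_{\{\ell=0\}}V-\frac{G_\ell\sqrt{C_\ell}}{\Lambda}\,Q_\ell,\qquad H=\sum_\ell h_\ell .$$
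The term $V$ pushes upwards every coordinate below $1$, except those near zero. The terms $Q_\ell$ share the task of pushing the coordinates near zero, with weights that sum to one.

**Lemma 7 (Properties of the Instance).**

1. *$V$ is $\sqrt{J/W}$-Lipschitz, $V\le J$, and $V=0$ on $[-\gamma,\gamma]^{JW}$. Each $Q_\ell$ is $2/\sqrt{C_\ell}$-Lipschitz, and $|Q_\ell|\le2\gamma\sqrt J$.*
2. *$(h_\ell)$ is a $2\theta$-chain.*
3. *If $a_J(\hat z)<1/2$, there is a unit vector $e$ with $\langle\nabla H(z),e\rangle\le-1/(10\sqrt W)$ for almost every $z$ within distance $\sqrt W/32$ of $\hat z$.*
4. *There is a finite $\kappa$ with $\langle\nabla\tilde H(z),z\rangle\ge-\kappa$ for all $z$.*

*Proof.* (1) Each of the $JW$ partial derivatives of $V$ lies in $[0,1/W]$, and its other two properties are immediate. By Lemma 6, $|\psi_\ell|\le2\gamma$. So the vector $(\psi_\ell(z^j))_j$ has norm at most $2\gamma\sqrt J\le1/640$, which bounds $|Q_\ell|$. The blocks are orthogonal and $\|\chi\|\le1$, so almost everywhere
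$$\|\nabla Q_\ell\|\le\frac1{\sqrt W}+\frac1{\sqrt{w_\ell}}+\frac{16}{640\sqrt W}\le\frac2{\sqrt{C_\ell}} .$$
Here we used $W\ge4C_\ell$ and $w_\ell>C_\ell/2$.

(2) On $O_t(2\theta)$, the functions $V$, $a_j$, $\chi$ and $\operatorname{av}(\zeta(z^j)-z^j)$ do not depend on coordinates of rank greater than $t$. In block $j$, those coordinates are the entries with
$$i>k_j:=2t-(j-1)W/4 .$$
Suppose $\chi_j(z)>0$. If $j\ge2$, then $a_{j-1}>1/4$, so more than $W/4$ entries of block $j-1$ exceed $1/2$. This forces $k_{j-1}>W/4$, and hence $k_j>0$. Also $k_1\ge0$. In either case, Lemma 6 shows that $M_\ell(z^j)$ depends only on entries with $i\le k_j+2w_\ell$. These have rank at most $t+C_\ell$.

(3) At the first $j$ with $a_j(\hat z)<1/2$, we have $\Gamma(a_{j-1})\Gamma(1-a_j)=1$. Thus $\hat\chi=\chi(\hat z)$ has norm one. Let $\phi=(\hat\chi_1\mathbf 1,\dots,\hat\chi_J\mathbf 1)$, so that $\|\phi\|=\sqrt W$.

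Take a point $z$ at which all the functions above are differentiable and no entry equals $\pm\gamma$ or $1$. Let $\nu_j$ be the fraction of entries of $z^j$ below $1$, and let $\omega_j\le\nu_j$ be the fraction in $(-\gamma,\gamma)$. By property 2 of Lemma 6, the derivative of $\psi_\ell$ along $\mathbf 1$ at $z^j$ equals $\omega_j$, *for every level $\ell$*. Differentiating the gate along $\phi$ contributes at most $16/640=1/40$ in absolute value. Therefore
$$-\langle\nabla H(z),\phi\rangle\ge\sum_j\hat\chi_j\big(\nu_j-\omega_j+\chi_j(z)\,\omega_j\big)-\frac1{40}\ge\sum_j\hat\chi_j\,\chi_j(z)\,\nu_j-\frac1{40}.$$
Whenever $\chi_j(z)>0$, we have $\nu_j\ge1-a_j(z)>1/4$. If $\|z-\hat z\|\le\sqrt W/32$, then $\|\chi(z)-\hat\chi\|\le1/2$, so $\langle\hat\chi,\chi(z)\rangle\ge1/2$. The right side is then at least $1/8-1/40=1/10$. Take $e=\phi/\sqrt W$.

(4) Almost everywhere, $\langle\nabla V(z),z\rangle\le J$. The partial derivatives of $\chi$ and $\zeta$ vanish in any coordinate of absolute value greater than one. Together with property 1 of Lemma 6, this shows that $\langle\nabla Q_\ell(z),z\rangle$ is bounded. Hence $\langle\nabla H(z),z\rangle$ is bounded below. Smoothing changes the bound by a finite amount, since $H$ is Lipschitz and $\xi$ is bounded. ∎

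We can now prove the main theorem.

**Proof of Theorem 1.** *Upper bound.* We combine Algorithm 1 with the conversion of [12]. Use $K=\lceil2\Delta/(\delta\varepsilon)\rceil$ epochs, each of length $N=\lceil16\Lambda^2/\varepsilon^2\rceil$. The first starts at the origin, and each later one starts where the previous one ended.

In an epoch starting at $v_0$, run Algorithm 1 afresh with $R=\delta/N$ and use its iterates as increments, so that $v_{t+1}=v_t+x_t$. Query the levels at $\bar v_t=v_t+s_tx_t$, where $s_t$ is uniform on $[0,1]$. Then
$$\mathbb E[F(v_{t+1})-F(v_t)]=\mathbb E\langle g_t,x_t\rangle .$$
In the order of submission, the errors $g_t-\nabla F(\bar v_t)$ are martingale differences. Their second moments are at most $(\sum_\ell G_\ell)^2\le\Lambda^2$. Every $\bar v_t$ lies within $\delta$ of $v_0$, so
$$\mathbb E\Big\|\sum_tg_t\Big\|\ge N\,\mathbb E\|\nabla F(v_0)\|_\delta-\Lambda\sqrt N .$$
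Substituting into (3) gives
$$\mathbb E\|\nabla F(v_0)\|_\delta\le\frac{\mathbb E[F(v_0)-F(v_N)]}{\delta}+\frac{2\Lambda}{\sqrt N}.$$
Output the starting point of a uniformly random epoch. Its expected measure is at most $\Delta/(\delta K)+2\Lambda/\sqrt N\le\varepsilon$. By (2), the time used is $KN\le51\Delta\Lambda^2/(\delta\varepsilon^3)$.

*Lower bound.* Let $W$ be the largest power of two not exceeding $(\Lambda/(320\varepsilon))^2$, and put
$$A=5120\,\delta\varepsilon,\qquad J=\Big\lfloor\frac{\Delta}{2A}\Big\rfloor,\qquad\lambda=\frac{64\,\delta}{\sqrt W}.$$
Condition (2) ensures $J\ge1$ and $W\ge4C_{\max}$. Note that $A/\lambda=80\varepsilon\sqrt W$.

We handle unbounded queries with a radial cut-off, following [13]. Let $D\ge10\delta$ be a radius to be chosen. Let $\varrho$ be smooth, concave and non-decreasing, with $\varrho(r)=r$ on $[0,D]$ and $\varrho\le2D$. The map $\rho(x)=\varrho(\|x\|)\,x/(\lambda\|x\|)$, with $\rho(0)=0$, is smooth, $1/\lambda$-Lipschitz, and bounded by $2D/\lambda$. Define
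$$f_\ell(x)=A\,\tilde h_\ell\big(U^\top\rho(x)\big)+\mathbb 1_{\{\ell=0\}}\,8\varepsilon\sqrt{D^2+\|x\|^2}.$$

We check that this instance is admissible, using Lemma 7(1).

- The term $Q_\ell$ contributes at most $160\varepsilon\sqrt W\,G_\ell/\Lambda\le G_\ell/2$ to the Lipschitz constant of $f_\ell$.
- The two extra terms of $f_0$ contribute at most $80\varepsilon\sqrt J+8\varepsilon\le\sqrt{\varepsilon\Delta/\delta}\le G_0/2$.
- The gap is at most $A(J+1)\le\Delta$.
- For $\ell\ge1$ we have $|f_\ell|\le2A\gamma\sqrt J$, which can be made arbitrarily small by decreasing $\gamma$.

Let $T\le JW/8$, and suppose $\hat z=U^\top\rho(\hat x)\in O_T(\theta)$. At most $W/4$ entries of block $J$ have rank at most $T$, so $a_J(\hat z)\le1/4$. We claim that $\|\nabla F(\hat x)\|_\delta\ge2\varepsilon$.

First suppose $\|\hat x\|\le D/2$. On the $\delta$-ball around $\hat x$, we have $\rho(y)=y/\lambda$, and the radial term has gradient norm at most $5\varepsilon$. The image of this ball lies within $\sqrt W/64$ of $\hat z$. Smoothing moves points by at most $\theta\sqrt{JW}\le\sqrt W/64$. Lemma 7(3) therefore gives, throughout the ball,
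$$\langle\nabla F(y),Ue\rangle\le-\frac{A}{10\lambda\sqrt W}+5\varepsilon=-3\varepsilon .$$

Now suppose $\|\hat x\|>D/2$, so that $\|y\|\ge0.4D$ on the ball. The derivative of the radial term along $y/\|y\|$ is at least $2.9\varepsilon$. With $z=U^\top\rho(y)$, that of the remaining term equals
$$A\,\frac{\varrho'(\|y\|)}{\varrho(\|y\|)}\,\langle\nabla\tilde H(z),z\rangle\ge-\frac{A\kappa}{0.4D},$$
by Lemma 7(4). The unit vectors $y/\|y\|$ and $\hat x/\|\hat x\|$ differ by at most $4\delta/D$, and $\|\nabla F\|\le\Lambda$. So for $D$ large enough, independently of $m$ and $U$, we have $\langle\nabla F(y),\hat x/\|\hat x\|\rangle\ge2\varepsilon$ throughout the ball.

In both cases the inequality passes to the convex hull of the gradients, which proves the claim.

By Lemma 5, for $m$ large enough the event $\hat z\in O_T(\theta)$ has probability at least $3/4$, whatever the algorithm. The dimension needed grows only logarithmically with $P$. Hence for every algorithm some fixed $U$ gives $\mathbb E\|\nabla F(\hat x)\|_\delta\ge3\varepsilon/2$. We conclude that
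$$T^*>\frac{JW}{8}\ge\frac18\cdot\frac{\Delta}{20480\,\delta\varepsilon}\cdot\frac{\Lambda^2}{2\,(320\,\varepsilon)^2}=c_1\frac{\Delta\Lambda^2}{\delta\varepsilon^3}.\qquad∎$$
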